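\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Zero-Sum Two-Player Switching Game with a Hidden Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a zero-sum stochastic switching game in which the minimizer sees the state process but not the regime of the maximizer. The dimension and the number of regimes are arbitrary. The switching costs are positive constants satisfying the triangle inequality, the coefficients are bounded and Lipschitz, and the volatility is nondegenerate and does not depend on the hidden regime. Under a growth condition on the running payoff, we prove that the game has a value in randomized strategies. This value is the unique viscosity solution of a system of quasi-variational inequalities in the state and the belief. Uniqueness requires no condition on free loops, and the solution is continuous in the costs. Both properties fail for the classical system with observed regimes. For a geometric Brownian motion with a two-valued drift and a logarithmic payoff, we construct an explicit saddle point in a range of uniform costs where both players switch. Finally, we identify the limit of the value for small costs, without Isaacs' condition, and deduce its large-price asymptotics for power payoffs.
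\end{abstract}

\noindent\textbf{Keywords:} differential game; optimal switching; asymmetric information; quasi-variational inequalities; viscosity solutions; optimal transport.

\noindent\textbf{AMS Classification:} 91A15; 91A27; 60G40; 60G35; 49L25.

\section{Introduction}

In a zero-sum switching game, two players steer a diffusion by moving between finitely many regimes, and every move has a cost. The standard model lets each player see the regime of the other. This is a strong assumption when a regime acts on the drift. A producer may change his output, or an investor may turn from buyer to seller, without announcing it. The opponent then has to infer from the price what has been done, and the first player switches with this inference in mind.

Games with observed regimes have been studied by Yong \cite{Y}, Ishii and Koike \cite{IK}, Tang and Hou \cite{TH}, Djehiche, Hamad\`ene, Morlais and Zhao \cite{DHMZ}, and El Asri and Mazid \cite{EM}, among others. The value solves a system with interconnected bilateral obstacles. The uniqueness theorems of \cite{DHMZ,EM} assume the \emph{no free loop property}: the two players never pay the same total along a cycle of switches. El Asri and Paka gave explicit solutions for a geometric Brownian motion with two regimes \cite{EP2} and with three regimes \cite{EP3}. In the configurations solved in \cite{EP3}, at most one of the players ever switches. That paper closes by proposing the study of asymmetric information.

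Asymmetric information has been treated for stochastic differential games by Cardaliaguet and Rainer \cite{CR}, and for stopping games by Gr\"un \cite{G} and by De Angelis, Merkulov and Palczewski \cite{DMP}. The closest work to ours is that of De Angelis, Ekstr\"om and Glover \cite{DEG}. There one player knows the drift, and randomizes his stopping time so that a likelihood ratio is reflected. They prove a verification theorem and solve an example. In these papers the private information is supplied by nature. In our problem the informed player creates it himself, at a cost, as often as he likes. Related models are the discrete-time games with an informed controller of Renault \cite{R}, and the reputation model of Dilm\'e \cite{Di}, in which a firm pays to change a hidden quality. To our knowledge, no characterization of the value was available for a switching game of diffusions with a hidden regime.

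We prove three results. The assumptions are given in Section 2. The main restriction is that the volatility does not depend on the hidden regime, about which the quadratic variation would otherwise give immediate information.

First, the game has a value, which is the unique viscosity solution of a system in the state and the belief of the uninformed player (Theorems \ref{th:comp} and \ref{th:value}). The obstacle of the informed player becomes a gradient constraint, dual to an optimal transport cost between beliefs. \emph{No relation between the costs of the two players is required.} This may be surprising, because the informed player can move any small amount of probability, so that free loops occur on an open set of costs. However, this divisibility also allows us to contract the simplex of beliefs, which makes the constraints of both players strict at the same time.

Second, we solve explicitly a game in which both players switch repeatedly (Theorem \ref{th:explicit}). The payoff is logarithmic, and the drift is high when the two regimes agree and low when they disagree. The uninformed player uses a cumulative sum (CUSUM) rule \cite{P}. The informed player switches at a secret, exponentially distributed level of the detrended log-price. Change points that are triggered by new minima of the signal appear in the proofs by Ritov \cite{Ri} and Beibel \cite{Be} of the minimax property of CUSUM for a single change.

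Third, when all costs tend to zero in fixed proportions, the value converges to the solution of a single equation (Theorem \ref{th:small}). Its Hamiltonian is defined by an online problem of chasing convex sets in the sense of \cite{FL}. It lies between the mixed Hamiltonian of \cite{BLQ} and the upper Hamiltonian; other intermediate Hamiltonians arise from random priority rules in \cite{HS}. For the power payoff of \cite{EP3}, with one regime hidden, this gives the large-price behaviour of the value for every configuration of the drifts. We compute the constant for cyclic games with three regimes and uniform costs.

Section 2 describes the game. Section 3 introduces the system and proves the comparison principle, and Section 4 proves the existence of the value. The explicit solution is in Section 5, and the asymptotic results are in Section 6.

\section{Problem formulation and Assumptions}

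\subsection{Problem formulation}

Let $\D=\{1,\dots,d\}$ with $d\ge2$, and let $\Delta\subset\R^d$ be the set of probabilities on $\D$. A \emph{regime path} is a right-continuous map $\R_+\to\D$ with finitely many jumps on bounded intervals. Player I, the maximizer, chooses a regime path $\mu$. Player II, the minimizer, chooses a regime path $\nu$. The state takes values in $\R^n$ and follows
\begin{equation}\label{sde}
dY_t=a_{\mu_t\nu_t}(Y_t)\,dt+\sigma_{\nu_t}(Y_t)\,dW_t,\qquad Y_0=y .
\end{equation}
The initial regime $\nu_{0-}=j$ is known to both players. The initial regime $\mu_{0-}$ has law $p\in\Delta$ and is told to Player I only. Player I observes $Y$ and $\nu$. Player II observes $Y$, but neither $\mu$ nor the payoff flow.

We use a weak formulation. On $\D\times[0,1]^2\times C(\R_+;\R^n)$, with coordinates $(\mu_{0-},\omega_1,\omega_2,B)$, let $\mathbb Q$ be the product of $p$, Lebesgue measure and Wiener measure. The variables $\omega_1,\omega_2$ are the private randomization devices of the players. Put
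\[
\mathcal F_t=\sigma(\mu_{0-},\omega_1,\omega_2,B_s:s\le t),\qquad \mathcal G_t=\sigma(\omega_2,B_s:s\le t).
\]

\begin{defi}[Strategies]
A strategy of Player I is a Borel map $\mu=\alpha(\mu_{0-},\omega_1,B,\nu)$, and a strategy of Player II is a Borel map $\nu=\beta(\omega_2,B)$. Both take values in the regime paths. Their values at time $t$ may depend on the paths in the argument only through the restrictions to $[0,t]$.
\end{defi}

Given $(\alpha,\beta)$, set $\theta_{ij}=\sigma_j^{-1}a_{ij}$ and solve
\[
dY_t=\sigma_{\nu_t}(Y_t)\,dB_t,\qquad d\Lambda_t=\Lambda_t\,\theta_{\mu_t\nu_t}(Y_t)\cdot dB_t,\qquad (Y_0,\Lambda_0)=(y,1).
\]
Let $\mathbb P$ have density $\Lambda_t$ with respect to $\mathbb Q$ on each $\mathcal F_t$. By Girsanov's theorem, \eqref{sde} holds under $\mathbb P$. Since $\sigma_j$ is invertible, observing $(B,\nu)$ is the same as observing $(Y,\nu)$.

A switch from $i$ to $k$ costs Player I the amount $c_{ik}$, and a switch from $j$ to $l$ costs Player II the amount $\chi_{jl}$. With a discount rate $r>0$, the payoff is
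\begin{equation}\label{payoff}
J(\alpha,\beta)=\EQ\Big[\int_0^\infty e^{-rt}\Lambda_tf_{\mu_t\nu_t}(Y_t)\,dt-\sum_{t\ge0}e^{-rt}\Lambda_tc_{\mu_{t-}\mu_t}+\sum_{t\ge0}e^{-rt}\Lambda_t\chi_{\nu_{t-}\nu_t}\Big].
\end{equation}
Equivalently, one removes $\Lambda$ and takes the expectation $\E$ under $\mathbb P$. If the expected cost of Player II is infinite, we set $J=+\infty$. This convention plays no part in Theorem \ref{th:value}, whose strategies switch a bounded number of times. The lower and upper values are
\[
\underline V_j(y,p)=\sup_\alpha\inf_\beta J(\alpha,\beta)\ \le\ \inf_\beta\sup_\alpha J(\alpha,\beta)=\overline V_j(y,p).
\]

\subsection{Assumptions}

Write $\mathcal L_{ij}\varphi=a_{ij}\cdot D\varphi+\frac12\mathrm{Tr}[\sigma_j\sigma_j^\top D^2\varphi]$. The following assumptions hold throughout.

\medskip\noindent\textbf{[H1]} The functions $a_{ij}:\R^n\to\R^n$ and $\sigma_j:\R^n\to\R^{n\times n}$ are bounded and Lipschitz, and $\sigma_j$ has a bounded inverse.

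\medskip\noindent\textbf{[H2]} The functions $f_{ij}$ are continuous. There are $r_0\in(0,r)$ and $\psi\in C^2(\R^n)$ with $\psi\ge1$ and $\mathcal L_{ij}\psi\le r_0\psi$, such that $\psi\to\infty$ and $f_{ij}=o(\psi)$ as $|y|\to\infty$.

\medskip\noindent\textbf{[H3]} The matrices $c$ and $\chi$ vanish on the diagonal, are positive off the diagonal, and satisfy $c_{ik}\le c_{ij}+c_{jk}$ and $\chi_{ik}\le\chi_{ij}+\chi_{jk}$.

\medskip
We denote by $\underline c$ and $\bar c$ the smallest and largest off-diagonal entries of the two matrices. Under [H1], every continuous $f$ of polynomial growth satisfies [H2], with $\psi=C+|y|^{2m}$ for suitable $C$ and $m$. It\^o's formula gives, for all strategies,
\begin{equation}\label{lyap}
\E\int_0^\infty e^{-rt}\psi(Y_t)\,dt\le\frac{\psi(y)}{r-r_0}.
\end{equation}

The price model of \cite{EP3}, with a volatility chosen by Player II, is
\begin{equation}\label{gbm}
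dX_t=b_{\mu_t\nu_t}X_t\,dt+\sigma_{\nu_t}X_t\,dW_t .
\end{equation}
It corresponds to $Y=\log X$ and $a_{ij}=b_{ij}-\sigma_j^2/2$. If $r>\max b_{ij}$, the payoff $x^\gamma$ with $0<\gamma<1$ satisfies [H2], with $\psi=e^y+e^{-\delta y}$ for small $\delta>0$.

\subsection{Preliminary Results}

\subsubsection{The transport cost}

For $z,z'\in\R^d_+$ with $|z|_1=|z'|_1$, let $\W(z,z')$ be the minimum of $\sum\pi_{ik}c_{ik}$ over nonnegative matrices $\pi$ with row sums $z$ and column sums $z'$. This is the least expected cost of changing the law of a regime, as in the theory of randomized online algorithms \cite{BB}. The function $\W$ is continuous, convex and positively homogeneous. By [H3] it satisfies the triangle inequality. Put
\[
G(\zeta)=\min_{i\ne k}\{c_{ik}+\zeta_i-\zeta_k\},\qquad\zeta\in\R^d .
\]
Kantorovich--Rubinstein duality reads
\begin{equation}\label{dual}
\W(p,q)=\max\{\zeta\cdot(q-p):\ G(\zeta)\ge0,\ \zeta_1=0\}.
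\end{equation}
Since $\zeta\cdot(q-p)=\sum\pi_{ik}(\zeta_k-\zeta_i)$ for every coupling $\pi$ of $p$ and $q$, we also have
\begin{equation}\label{strict}
G(\zeta)>0,\ p\ne q\quad\Longrightarrow\quad\zeta\cdot(q-p)<\W(p,q).
\end{equation}

Let $E=\R^n\times\Delta$. A function $g$ on $E$ is \emph{$c$-Lipschitz} if $g(y,q)-g(y,p)\le\W(p,q)$ for all $y,p,q$. We extend functions on $E$ to $\R^n\times\R^d_+$ by $g(y,z)=|z|_1\,g(y,z/|z|_1)$. If $g$ is bounded and $c$-Lipschitz, then
\begin{equation}\label{lip}
|g(y,z)-g(y,z')|\le(\|g\|_\infty+\bar c)\,|z-z'|_1 .
\end{equation}

\subsubsection{The filter}

Suppose that nobody switches and that Player II is in regime $j$. Let $dZ^i_t=Z^i_t\,\theta_{ij}(Y_t)\cdot dB_t$ with $Z_0=p$. By Bayes' formula, the conditional law of the hidden regime is $\Pi_t=Z_t/|Z_t|_1$. By It\^o's formula, $(Y,\Pi)$ is under $\mathbb P$ a diffusion in $E$ with generator
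\[
\mathcal A_j\varphi=\sum_ip_ia_{ij}\cdot D_y\varphi+\tfrac12\mathrm{Tr}[\Sigma_j\Sigma_j^\top D^2\varphi].
\]
Here $\Sigma_j(y,p)$ is the $(n+d)\times n$ matrix whose first $n$ rows form $\sigma_j(y)$ and whose other rows are $p_i(\theta_{ij}-\sum_kp_k\theta_{kj})(y)^\top$. These coefficients are bounded and Lipschitz on $E$.

\section{System of quasi-variational inequalities and uniqueness}

Write $f_j=(f_{ij})_{i\in\D}$ and
\[
\mathcal H_j[\varphi]=r\varphi-\mathcal A_j\varphi-p\cdot f_j(y),\qquad N_j[v]=\min_{l\ne j}\{v_l+\chi_{jl}\}.
\]
The system associated with the game is
\begin{equation}\label{qvi}
\max\Big\{\min\big[\mathcal H_j[v_j],\ G(D_pv_j)\big],\ v_j-N_j[v]\Big\}=0\quad\text{on }E,\qquad j\in\D .
\end{equation}
We require the constraints of both players to hold everywhere, so that the order of the maximum and the minimum is immaterial. The constraint $G\ge0$ is written in integrated form. Test functions belong to $C^2(\R^n\times\R^d)$, and touching is understood locally and relative to $E$.

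\begin{defi}[Viscosity solution]\label{def:visc}
\textbf{(i)} An upper semicontinuous $u:E\to\R^d$ is a subsolution if $u_j\le N_j[u]$ for all $j$, and $\mathcal H_j[\varphi]\le0$ at every point where $\varphi$ touches $u_j$ from above and $G(D_p\varphi)>0$.

\textbf{(ii)} A lower semicontinuous $w:E\to\R^d$ is a supersolution if each $w_j$ is $c$-Lipschitz, and $\mathcal H_j[\varphi]\ge0$ at every point where $\varphi$ touches $w_j$ from below and $w_j<N_j[w]$.

\textbf{(iii)} A solution is both a subsolution and a supersolution.
\end{defi}

Growth conditions of the form $o(\psi)$ are always uniform in $p$.

\begin{theo}\label{th:comp}
Assume \emph{[H1]--[H3]}. Let $u$ be a subsolution and $w$ a supersolution of \eqref{qvi}, with $u^+=o(\psi)$ and $w^-=o(\psi)$. Then $u\le w$.
\end{theo}

Multiplying $u$ by $1-\eta$ is the classical way of making the constraint of Player II strict, but it works against the constraint of Player I. We compensate by contracting the simplex by the factor $1-2\eta$.

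\begin{proof}
Suppose not. Then $m=\max_j\max_E(u_j-w_j-2\delta\psi)>0$ for some $\delta>0$. For small $\varepsilon>0$ put
\[
\eta=d\bar c\,\varepsilon,\qquad p^\eta=(1-2\eta)p+2\eta\bar p,\qquad\bar p=(1/d,\dots,1/d).
\]
Let $\tilde u_j=(1-\eta)u_j-\delta\psi$ and $\tilde w_j=w_j+\delta\psi$. Choose $j$, $(y,p)$ and $(y',q)$, depending on $\varepsilon$, which maximize
\[
\tilde u_j(y,p)-\tilde w_j(y',q)-\frac1{2\varepsilon}\big(|y-y'|^2+|p^\eta-q|^2\big)
\]
over $\D\times E\times E$. Since $w$ is Lipschitz in the belief, the maximum is at least $m-O(\eta)$. By the growth conditions the maximizers stay in a compact set and the penalty is bounded. Thus $y-y'\to0$ and $p-q\to0$, and semicontinuity gives
\begin{equation}\label{pen}
\tilde u_j(y,p)-\tilde w_j(y',q)\to m,\qquad\varepsilon^{-1}\big(|y-y'|^2+|p^\eta-q|^2\big)\to0 .
\end{equation}

\step{Step 1. The constraint of Player II is strict.}
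Maximality in $j$ gives, for $l\ne j$,
\[
(w_j-w_l)(y',q)\le(1-\eta)(u_j-u_l)(y,p)\le(1-\eta)\chi_{jl}.
\]
Hence $w_j<N_j[w]$ at $(y',q)$.

\step{Step 2. The constraint of Player I is strict.}
Let $\zeta=(p^\eta-q)/\varepsilon$. If $q_i>0$, we may move a small mass $t$ from coordinate $i$ of $q$ to coordinate $k$. This raises $w_j$ by at most $tc_{ik}$, so maximality yields
\begin{equation}\label{foc}
\zeta_k-\zeta_i\le c_{ik}\qquad\text{whenever }q_i>0 .
\end{equation}
The coordinates of $\zeta$ sum to zero. So either $\zeta=0$, or $\zeta_i<0$ for some $i$, and then $q_i>0$. In both cases $\zeta_k\le\bar c$ for every $k$. It follows that
\[
q_k=p_k^\eta-\varepsilon\zeta_k\ge2\eta/d-\varepsilon\bar c>0 .
\]
Therefore \eqref{foc} holds for all $i$ and $k$, that is, $G(\zeta)\ge0$. The test function for $u_j$ has gradient $\frac{1-2\eta}{1-\eta}\zeta$ in $p$, and
\[
G\Big(\frac{1-2\eta}{1-\eta}\,\zeta\Big)\ge\frac{\eta}{1-\eta}\,\underline c>0 .
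\]

\step{Step 3. Conclusion.}
Apply the theorem on sums \cite[Theorem 3.2]{CIL} on the locally compact set $E$. With $I_\eta=\mathrm{diag}(I_n,(1-2\eta)I_d)$, it provides matrices $X,X'$ such that
\[
\langle Xz,z\rangle-\langle X'z',z'\rangle\le\frac3\varepsilon|I_\eta z-z'|^2\qquad\text{for all }z,z'\in\R^{n+d}.
\]
Together with the gradients given by the penalty, these matrices belong to the closed superjet of $\tilde u_j$ at $(y,p)$ and to the closed subjet of $\tilde w_j$ at $(y',q)$. The strict inequalities of Steps 1 and 2 persist along the sequences defining the closed jets, because $G$ is continuous and $N_j[w]$ is lower semicontinuous. So both differential inequalities of Definition \ref{def:visc} apply. Using $\mathcal A_j\psi\le r\psi$, we get
\begin{align*}
r\tilde u_j(y,p)&\le\sum_ip_ia_{ij}(y)\cdot\frac{y-y'}\varepsilon+\tfrac12\mathrm{Tr}[\Sigma_j\Sigma_j^\top(y,p)X]+(1-\eta)\,p\cdot f_j(y),\\
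r\tilde w_j(y',q)&\ge\sum_iq_ia_{ij}(y')\cdot\frac{y-y'}\varepsilon+\tfrac12\mathrm{Tr}[\Sigma_j\Sigma_j^\top(y',q)X']+q\cdot f_j(y').
\end{align*}
We have $|I_\eta\Sigma_j(y,p)-\Sigma_j(y',q)|\le C(|y-y'|+|p^\eta-q|+\eta)$, and the same bound holds for the difference of the drifts. Subtracting,
\[
r\big(\tilde u_j(y,p)-\tilde w_j(y',q)\big)\le\frac C\varepsilon\big(|y-y'|^2+|p^\eta-q|^2+\eta^2\big)+o(1).
\]
Since $\eta^2/\varepsilon\to0$, \eqref{pen} gives $rm\le0$, a contradiction.
\end{proof}

\begin{rem}
The analogue of Theorem \ref{th:comp} is false for the system with observed regimes,
\[
\max\Big\{\min\big[rv_{ij}-\mathcal L_{ij}v_{ij}-f_{ij},\ v_{ij}-\max_{k\ne i}(v_{kj}-c_{ik})\big],\ v_{ij}-\min_{l\ne j}(v_{il}+\chi_{jl})\Big\}=0 .
\]
Take $d=2$, $f_{ij}=\one_{\{i=j\}}$, and symmetric costs $c,\chi<1/r$. If $\chi=c$, then $v_{ij}=t+c\one_{\{i=j\}}$ is a solution for every $t\in[0,1/r-c]$. If $\chi<c$ the solution is $\chi\one_{\{i=j\}}$, and if $\chi>c$ it is $1/r-c\one_{\{i\ne j\}}$. So it also jumps as $\chi$ crosses $c$.
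\end{rem}

\section{Existence of the value function}

\begin{theo}\label{th:value}
Assume \emph{[H1]--[H3]}. The game has a value $V=\underline V=\overline V$, and $V$ is the unique viscosity solution of \eqref{qvi} that is $o(\psi)$. It is jointly continuous in $(y,p,c,\chi)$ for costs satisfying \emph{[H3]}. For every $\varepsilon>0$, each player has an $\varepsilon$-optimal strategy that switches only on a finite deterministic grid.
\end{theo}

We first construct the solution by a recursion in discrete time. We then show that the strategies given by the recursion remain good against an opponent who may switch at any time. For this, each player computes with a slightly reduced cost for his opponent, and the surplus pays for the discretization error.

\subsection{A discrete-time recursion}

Suppose that $f$ is bounded and uniformly continuous, and put $C_0=\|f\|_\infty/r$. For $h>0$ and $g\in C_b(E)$, define
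\begin{align*}
\mathcal T_jg(y,p)&=\EQ\Big[\int_0^he^{-rt}Z_t\cdot f_j(Y_t)\,dt+e^{-rh}g(Y_h,Z_h)\Big],\\
M[g](y,p)&=\max_{q\in\Delta}\{g(y,q)-\W(p,q)\},
\end{align*}
where $(Y,Z)$ is the process without switching of Section 2.3.2. Consider the equation
\begin{equation}\label{scheme}
v_j=\min_{l\in\D}\big\{\chi_{jl}+M[\mathcal T_lv_l]\big\},\qquad j\in\D .
\end{equation}
Its right-hand side is a contraction of $C_b(E)^d$ that preserves the ball of radius $C_0$. So there is a unique bounded continuous solution, and $|v|\le C_0$. The triangle inequalities for $\W$ and $\chi$ show that each $v_j$ is $c$-Lipschitz and that $v_j\le N_j[v]$. Moreover,
\begin{equation}\label{alt}
v_j\le M[\mathcal T_jv_j],\qquad\text{with equality wherever }v_j<N_j[v].
\end{equation}

\begin{lem}\label{lem:conv}
Let $h_m\to0$. Let data $(a^m,\sigma^m,f^m,c^m,\chi^m)$ converge locally uniformly to $(a,\sigma,f,c,\chi)$. Suppose that \emph{[H1]} holds with common constants, that the $f^m$ have a common bound and modulus of continuity, and that all the costs, including the limits, satisfy \emph{[H3]}. Then the solutions $v^m$ of \eqref{scheme} converge locally uniformly to the unique bounded solution of \eqref{qvi}.
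\end{lem}

\begin{proof}
We use the method of Barles and Souganidis \cite{BS}. Let $u$ and $w$ be the upper and lower half-relaxed limits of $v^m$. Both are bounded and $c$-Lipschitz, and $u_j\le N_j[u]$. By Theorem \ref{th:comp}, it suffices to prove the two differential inequalities.

Let $\varphi$ touch $u_j$ from above, or $w_j$ from below, at $(y_0,p_0)$. As usual we may assume that $\varphi$ is smooth and bounded with all its derivatives, that the contact is strict and global, and that $|\varphi|>\sup_m\|v^m\|_\infty+1$ outside a compact set. Along a subsequence there are then constants $k_m\to0$ such that $\varphi+k_m$ touches $v^m_j$ globally, from the same side, at points $(y_m,p_m)\to(y_0,p_0)$. By It\^o's formula, locally uniformly,
\begin{equation}\label{cons}
\mathcal T^m_j(\varphi+k_m)=\varphi+k_m-h_m\big(\mathcal H_j[\varphi]+o(1)\big).
\end{equation}

\step{(a) Supersolution.}
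Suppose that $w_j<N_j[w]$ at $(y_0,p_0)$. For large $m$, \eqref{alt} gives $v_j^m\ge\mathcal T^m_jv^m_j\ge\mathcal T_j^m(\varphi+k_m)$ at $(y_m,p_m)$. By \eqref{cons}, $\mathcal H_j[\varphi](y_0,p_0)\ge0$.

\step{(b) Subsolution.}
Suppose that $G(D_p\varphi(y_0,p_0))>0$. By \eqref{alt} there are $q_m\in\Delta$ with
\begin{equation}\label{qm}
v_j^m(y_m,p_m)\le\mathcal T_j^mv_j^m(y_m,q_m)-\W^m(p_m,q_m).
\end{equation}
We may assume that $q_m\to q$. Then $u_j(y_0,p_0)\le u_j(y_0,q)-\W(p_0,q)$. For $t\in[0,1]$, convexity gives $\W(p_0+t(q-p_0),q)\le(1-t)\W(p_0,q)$. As $u_j$ is $c$-Lipschitz,
\[
u_j\big(y_0,p_0+t(q-p_0)\big)\ge u_j(y_0,p_0)+t\,\W(p_0,q).
\]
Hence $D_p\varphi(y_0,p_0)\cdot(q-p_0)\ge\W(p_0,q)$, and \eqref{strict} forces $q=p_0$. For large $m$, the mean value theorem and \eqref{strict} now give
\[
\varphi(y_m,q_m)-\W^m(p_m,q_m)\le\varphi(y_m,p_m).
\]
Insert $v^m_j\le\varphi+k_m$ and \eqref{cons} into \eqref{qm}. We obtain $\mathcal H_j[\varphi](y_m,q_m)\le o(1)$, as required.
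\end{proof}

Now fix the data. Let $\varrho(h)$ be the supremum of $|v_j(y,p)-v_j(y',p)|$ over all $j$, $p$ and $|y-y'|\le h^{1/4}$, and over all solutions $v$ of \eqref{scheme} with step $h$ and costs $(\lambda c,\lambda'\chi)$, where $\lambda,\lambda'\in[\frac12,1]$. Then
\begin{equation}\label{mod}
\varrho(h)\to0\qquad\text{as }h\to0 .
\end{equation}
Indeed, suppose that this fails along a sequence $(h_m,y_m,y'_m)$, and translate the data by $y_m$. By the Arzel\`a--Ascoli theorem, Lemma \ref{lem:conv} applies along a subsequence. The translated solutions then converge locally uniformly to a continuous function, a contradiction.

\subsection{Proof of Theorem \ref{th:value}}

In Steps 1 to 3, $f$ is bounded and uniformly continuous, and $V$ is the solution given by Lemma \ref{lem:conv}. Fix $(j,y,p)$. Put
\[
\delta(h)=\varrho(h)+C_1\sqrt h,\qquad\eta=e^{rh}\delta(h)/\underline c,
\]
where $C_1$ is a large constant depending only on the data. By \eqref{mod}, $\eta\to0$ as $h\to0$, and we take $h$ so small that $\eta\le\frac12$. Let $t_m=mh$ and fix an integer $\bar m$. We write $J_m$ for the contribution of the interval $[t_m,t_{m+1})$ to \eqref{payoff}.

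\step{Step 1. A strategy for Player I.}
Let $v$ solve \eqref{scheme} with costs $(c,(1-\eta)\chi)$. Player I maintains a vector $Z\in\R^d_+$, with $Z_{0-}=p$. At time $t_m$, $m<\bar m$, he sets $l=\nu_{t_m-}$ and $z=Z_{t_m-}$. He selects, in a Borel way, a stochastic matrix $P$ that maximizes
\[
\mathcal T_lv_l(Y_{t_m},zP)-\sum_{i,k}z_iP_{ik}c_{ik}.
\]
The maximum is $M[\mathcal T_lv_l](Y_{t_m},z)$. If his regime is $i$, he moves to $k$ with probability $P_{ik}$. He then puts $Z_{t_m}=zP$, and until $t_{m+1}$ he keeps his regime and lets
\[
dZ^i_t=Z^i_t\,\theta_{i\nu_t}(Y_t)\cdot dB_t .
\]
From $t_{\bar m}$ on he does not switch.

This is a strategy. Indeed, the Euler approximations of $Y$ and of $\int\theta_{i\nu}(Y)\cdot dB$ along dyadic partitions, with $Y$ frozen but not $\nu$, are Borel nonanticipative functions of $(B,\nu)$. They converge almost surely for every $\beta$.

Fix any $\beta$. Under $\mathbb Q$, given $\mathcal G_\infty$, the regimes of Player I form a Markov chain with the selected transition matrices. By induction,
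\[
Z_t^i=\EQ[\Lambda_t\one_{\{\mu_t=i\}}\mid\mathcal G_\infty].
\]
Define
\begin{equation}\label{phim}
\phi_m=e^{-rt_m}\,\EQ\big[v_{\nu_{t_m-}}(Y_{t_m},Z_{t_m-})\big].
\end{equation}
We claim that $\phi_m\le J_m+\phi_{m+1}$ for $m<\bar m$. We may assume that
\[
R_m=\EQ\sum_{t_m\le t<t_{m+1}}|Z_t|_1\,\chi_{\nu_{t-}\nu_t}
\]
is finite. Let $(\tilde Y,\tilde Z)$ be the continuation of $(Y_{t_m},Z_{t_m})$ in which Player II stays in regime $l$. By \eqref{alt} and the Markov property,
\begin{equation}\label{one}
e^{rt_m}\phi_m\le\EQ\Big[-\sum_{i,k}z_iP_{ik}c_{ik}+\int_{t_m}^{t_{m+1}}e^{-r(t-t_m)}\tilde Z_t\cdot f_l(\tilde Y_t)\,dt+e^{-rh}v_l(\tilde Y_{t_{m+1}},\tilde Z_{t_{m+1}})\Big].
\end{equation}
Let $\tau\ge t_m$ be the next switching time of Player II, and let $F=\{\tau<t_{m+1}\}$. The pairs $(Y,Z)$ and $(\tilde Y,\tilde Z)$ agree up to $\tau$. On $F$, conditionally on $\mathcal G_\tau$:
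\begin{itemize}
\item $Z_{t_{m+1}-}$ and $\tilde Z_{t_{m+1}}$ are within $C\sqrt h\,|Z_\tau|_1$ of $Z_\tau$ in $L^1$;
\item $|Y_{t_{m+1}}-\tilde Y_{t_{m+1}}|>h^{1/4}$ with probability at most $C\sqrt h$;
\item the two running payoffs differ in mean by at most $Ch\,|Z_\tau|_1$.
\end{itemize}
In \eqref{one}, replace the running payoff by the true one, and replace the last term by $e^{-rh}v_l(Y_{t_{m+1}},Z_{t_{m+1}-})$. By \eqref{lip} and the definition of $\varrho$, the error is at most
\[
\delta(h)\,\EQ[|Z_\tau|_1\one_F]\le\eta e^{-rh}R_m .
\]
Next replace $v_l$ by $v_{\nu_{t_{m+1}-}}$. Since $v_k\le v_{k'}+(1-\eta)\chi_{kk'}$ on $E$ and $|Z|_1$ is a martingale, this adds at most $(1-\eta)e^{-rh}R_m$. The total $e^{-rh}R_m$ does not exceed the cost paid by Player II on $[t_m,t_{m+1})$, discounted to $t_m$. This proves the claim.

The payoff from $t_{\bar m}$ on is at least $-C_0e^{-rt_{\bar m}}$, and $|\phi_{\bar m}|\le C_0e^{-rt_{\bar m}}$. So this strategy guarantees $v_j(y,p)-2C_0e^{-rt_{\bar m}}$. Let $\bar m\to\infty$ and then $h\to0$. Lemma \ref{lem:conv} gives $\underline V\ge V$.

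\step{Step 2. A reply of Player II to a known strategy.}
Now let $v$ solve \eqref{scheme} with costs $((1-\eta)c,\chi)$. Fix $\alpha$ with a bounded number of switches. We define by induction a reply that switches only at $t_0,\dots,t_{\bar m-1}$. The vector
\[
Z^i_{t_m-}=\EQ[\Lambda_{t_m}\one_{\{\mu_{t_m-}=i\}}\mid\mathcal G_{t_m}]
\]
is determined by $\alpha$ and the earlier choices. At $t_m$, Player II chooses the first minimizer $l$ in \eqref{scheme} at $(Y_{t_m},Z_{t_m-})$. Since $M[g]\ge g$, with $\phi_m$ as in \eqref{phim},
\begin{equation}\label{two}
e^{rt_m}\phi_m\ge\EQ\big[\Lambda_{t_m}\chi_{\nu_{t_m-}l}+\mathcal T_lv_l(Y_{t_m},Z_{t_m-})\big].
\end{equation}
Let $\tilde\Lambda$ be the density obtained if Player I keeps the regime $\mu_{t_m-}$ until $t_{m+1}$. Put
\[
\tilde Z^i=\EQ[\tilde\Lambda_{t_{m+1}}\one_{\{\mu_{t_m-}=i\}}\mid\mathcal G_{t_{m+1}}],\qquad
\hat Z^i=\EQ[\Lambda_{t_{m+1}}\one_{\{\mu_{t_m-}=i\}}\mid\mathcal G_{t_{m+1}}].
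\]
The expectation of the last term of \eqref{two} is the running payoff of this frozen play, plus $e^{-rh}\EQ v_l(Y_{t_{m+1}},\tilde Z)$.

Let $\tau\ge t_m$ now be the next switching time of Player I, let $F=\{\tau<t_{m+1}\}$, and let $R_m=\EQ\sum_{t_m\le t<t_{m+1}}\Lambda_tc_{\mu_{t-}\mu_t}$. Then
\[
\EQ|\tilde Z-\hat Z|_1\le\EQ|\tilde\Lambda_{t_{m+1}}-\Lambda_{t_{m+1}}|\le C\sqrt h\,\EQ[\Lambda_\tau\one_F].
\]
The frozen and true running payoffs differ by at most $Ch\,\EQ[\Lambda_\tau\one_F]$. So passing to the true running payoff and to $\hat Z$ loses at most $\eta e^{-rh}R_m$. The matrix
\[
\EQ[\Lambda_{t_{m+1}}\one_{\{\mu_{t_m-}=i,\ \mu_{t_{m+1}-}=k\}}\mid\mathcal G_{t_{m+1}}]
\]
couples $\hat Z$ with $Z_{t_{m+1}-}$. By [H3], $\EQ\W(\hat Z,Z_{t_{m+1}-})\le R_m$. As $v_l$ is $(1-\eta)c$-Lipschitz, passing from $\hat Z$ to $Z_{t_{m+1}-}$ loses at most $(1-\eta)e^{-rh}R_m$. The total loss is at most the discounted cost paid by Player I. Hence $\phi_m\ge J_m+\phi_{m+1}$, and the reply holds the payoff to
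\begin{equation}\label{upper}
v_j(y,p)+2C_0e^{-rt_{\bar m}} .
\end{equation}

\step{Step 3. A single strategy for Player II.}
Let $\mathcal X$ be the set of families $(x_{\mathbf l})$, indexed by $\mathbf l=(l_0,\dots,l_{\bar m-1})\in\D^{\bar m}$, with the following properties. Each $x_{\mathbf l}$ is a nonnegative element of $L^\infty(\sigma(B))$, their sum is $1$, and for each $m$ the sum over $l_{m+1},\dots,l_{\bar m-1}$ is $\sigma(B_s:s\le t_m)$-measurable. The set $\mathcal X$ is convex and weak-star compact. By sampling the $l_m$ successively, each $x\in\mathcal X$ defines a grid strategy whose conditional law given $B$ is $x$. The replies of Step 2 are of this form.

If $\alpha$ has a bounded number of switches, then $J(\alpha,x)=\sum_{\mathbf l}\EQ[x_{\mathbf l}\Xi_{\mathbf l}]$. Here $\Xi_{\mathbf l}\in L^1(\mathbb Q)$ is the bracket in \eqref{payoff} for the deterministic path $\mathbf l$. Thus $J(\alpha,\cdot)$ is affine and weak-star continuous. The family of these functions is convex, because Player I can mix two strategies using $\omega_1$.

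Fan's minimax theorem \cite{F} states in particular that $\min\sup=\sup\min$ for a convex family of continuous affine functions on a compact convex set. So a single $x\in\mathcal X$ holds the payoff to \eqref{upper} against all such $\alpha$.

For a general $\alpha$, let $\alpha^k$ stop switching after $k$ switches. The two plays agree until the next switch, whose time tends to infinity with $k$. The running payoff and the cost of Player II are bounded, and the cost of Player I converges monotonically. Hence $J(\alpha^k,x)\to J(\alpha,x)$, and the bound holds for all $\alpha$. As in Step 1, we conclude that $\overline V\le V$.

Continuity in the costs follows from Lemma \ref{lem:conv} by a diagonal choice of the steps $h_m$.

\step{Step 4. General running payoffs.}
By [H2] there are continuous $f^k$ with compact support and $|f-f^k|\le\psi/k$. By \eqref{lyap}, replacing $f$ by $f^k$ changes every payoff by at most $\psi(y)/(k(r-r_0))$, whatever the costs. So the value exists, is $o(\psi)$, and is the locally uniform limit of the values for $f^k$. It inherits their continuity and their $\varepsilon$-optimal strategies. It solves \eqref{qvi} by the stability of viscosity solutions, and it is unique by Theorem \ref{th:comp}. \qed

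\section{Explicit Solution of the Switching Problem}

Give each regime a sign $\varsigma_i\in\{-1,1\}$, with both signs present. Consider the price model \eqref{gbm} with
\begin{equation}\label{model}
b_{ij}=b+\sigma\theta\,\varsigma_i\varsigma_j,\qquad\sigma_j=\sigma>0,\qquad f_{ij}=\log x,
\end{equation}
where $\theta>0$. Every switch costs $c$ to Player I and $\chi$ to Player II. Player I wants the two signs to agree, and Player II wants them to differ. We call a switch that changes a sign a \emph{reversal}. Put
\[
a=b-\frac{\sigma^2}2,\qquad A=\frac{\sigma\theta}{r^2},\qquad S_t=\varsigma_{\mu_t}\varsigma_{\nu_t},\qquad R_t=\frac{Y_t-y-at}\sigma=\theta\int_0^tS_u\,du+W_t .
\]
By Fubini's theorem, the expected running payoff is
\begin{equation}\label{red}
\frac yr+\frac a{r^2}+\E\int_0^\infty e^{-rt}\,rA\,S_t\,dt .
\end{equation}
We assume $c<2A$. If $\chi\ge c$, there is an obvious saddle point: Player I always restores $S=1$ at once, and Player II never moves. We treat the case $\chi<c$.

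We use the change of variable $s=\tanh(\theta\xi)$, and write $s_\ell=\tanh(\theta\ell)$ and $s_L=\tanh(\theta L)$. Let $\kappa=\sqrt{\theta^2+2r}$ and $D=2A-c$. For $\ell\in\R$, define on $[-1,1)$
\begin{equation}\label{U}
U(s)=\begin{cases}As_\ell-\dfrac c2(s_\ell-s),&\xi\le\ell,\\[3mm]
As-\dfrac{\theta D}{2\kappa}\,\dfrac{\sinh\kappa(\xi-\ell)}{\cosh(\theta\xi)\cosh(\theta\ell)},&\xi\ge\ell .\end{cases}
\end{equation}
The two thresholds $\ell\in\R$ and $L>0$ are determined by
\begin{equation}\label{fit}
U(s_L)-U(-s_L)=\chi,\qquad U'(s_L)+U'(-s_L)=0 .
\end{equation}
Put $\pi=(1+s_\ell)/2$.

\paragraph{The statistic.}
Both players can compute the following process $\xi$. It starts from $\xi_{0-}\in[-\infty,\infty]$ with $\tanh(\theta\xi_{0-})=\varsigma_j\sum_ip_i\varsigma_i$. At each reversal of Player II, it changes sign. After such a change, and at time $0$, it is \emph{lifted} to $\ell$ if it lies below $\ell$. Between reversals, $d\xi=dR+d\Gamma$, where $\Gamma$ is the minimal continuous nondecreasing process that keeps $\xi\ge\ell$. If $\xi=+\infty$, it stays there until the next reversal.

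\paragraph{The strategy $\beta^*$.}
Player II reverses whenever $\xi_{t-}\ge L$.

\paragraph{The strategy $\alpha^*$.}
Player I moves only when the two signs differ. At a lift from $\xi'$ to $\ell$, he reverses with probability $(s_\ell-s')/(1-s')$, where $s'=\tanh(\theta\xi')$. Otherwise he reverses when $\Gamma$ has increased by an exponential variable of rate $2\theta\pi$. This variable is drawn afresh at time $0$ and at each reversal of Player II.

\begin{theo}\label{th:explicit}
In the model \eqref{model}, assume $0<\chi<c<2A$. Then \eqref{fit} has a unique solution $(\ell,L)\in\R\times(0,\infty)$, and $\ell<L$. The pair $(\alpha^*,\beta^*)$ is a saddle point, and
\[
V_j(y,p)=\frac yr+\frac a{r^2}+\hat U\Big(\varsigma_j\sum_ip_i\varsigma_i\Big),\qquad
\hat U(s)=\begin{cases}U(s),&s\le s_L,\\U(-s)+\chi,&s\ge s_L.\end{cases}
\]
\end{theo}

\begin{proof}
We omit the constant $y/r+a/r^2$ from all payoffs.

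\step{Step 1. The thresholds.}
Let $g_\pm(t)=e^{\mp\theta t}(\cosh\kappa t\pm\frac\theta\kappa\sinh\kappa t)$ for $t\ge0$, and $g_\pm(t)=1$ for $t\le0$. Then $g_\pm'(t)=\frac{2r}\kappa e^{\mp\theta t}\sinh(\kappa t^+)$. Define
\[
u_+(\xi)=A-(1-\pi)D\,g_+(\xi-\ell),\qquad u_-(\xi)=-A+\pi D\,g_-(\xi-\ell).
\]
These functions are constant below $\ell$, and
\begin{equation}\label{ode}
\tfrac12u_\pm''\pm\theta u_\pm'-ru_\pm\pm rA=0\quad\text{on }[\ell,\infty),\qquad u_\pm'(\ell)=0 .
\end{equation}
Substitution gives $U=\frac{1+s}2u_++\frac{1-s}2u_-$ and $(1+s)u_+'+(1-s)u_-'=0$. Consequently,
\begin{equation}\label{types}
2U'(s)=u_+(\xi)-u_-(\xi),\qquad u_\pm(\xi)=U(s)+(\pm1-s)U'(s),
\end{equation}
and
\begin{equation}\label{conc}
\frac d{d\xi}\,U'(s)=-\frac{rD}\kappa\,\frac{\cosh(\theta\xi)}{\cosh(\theta\ell)}\,\sinh\big(\kappa(\xi-\ell)^+\big).
\end{equation}
So $U$ is concave and of class $C^2$. With $\mathcal Ag=\frac12\theta^2(1-s^2)^2g''$, formulas \eqref{U} and \eqref{conc} give
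\begin{equation}\label{HU}
rU-\mathcal AU-rAs=\tfrac12rD\,(s_\ell-s)^+ .
\end{equation}

Let $\Phi(s)=U(s)-U(-s)$ on $[0,1)$. By \eqref{conc}, $\Phi$ is concave, and strictly concave for $s>\max(s_\ell,0)$. Also $\Phi(0)=0$, and $\Phi'=c$ on $[0,s_\ell]$ if $\ell\ge0$. Since $\kappa>\theta$, we have $\Phi\to-\infty$ as $s\to1$, locally uniformly in $\ell$. So $\Phi$ has a unique maximizer, and $\max\Phi$ is continuous in $\ell$.

As $\ell\to\infty$, $\max\Phi\ge cs_\ell\to c>\chi$. As $\ell\to-\infty$, $\Phi'(0)=u_+(0)-u_-(0)\to-\infty$, so that eventually $\max\Phi=0$. Hence $\max\Phi=\chi$ for some $\ell$, and the maximizer $s_L$ solves \eqref{fit}.

\step{Step 2. Properties of $\hat U$.}
Let $(\ell,L)$ be any solution of \eqref{fit} with $L>0$. Since $\Phi'(s_L)=0$, we have $L>\ell$, and $0\le\Phi\le\chi$ on $[0,s_L]$. The function $\hat U$ is concave, of class $C^1$ and piecewise $C^2$. Its slope decreases from $c/2$ to $-c/2$. Therefore
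\begin{equation}\label{constr}
|\hat U'|\le c/2,\qquad|\hat U(s)-\hat U(-s)|\le\chi\qquad\text{on }[-1,1].
\end{equation}
Moreover,
\begin{equation}\label{sub}
r\hat U-\mathcal A\hat U-rAs\le0\qquad\text{for }s\ge s_\ell,\ s\ne s_L .
\end{equation}
On $[s_\ell,s_L)$ this follows from \eqref{HU}. For $s>s_L$, the left-hand side equals $r\chi-2rAs+\frac12rD(s_\ell+s)^+$, which is decreasing in $s$. Its limit at $s_L$ is
\[
rU(s_L)-(\mathcal AU)(-s_L)-rAs_L=(\mathcal AU)(s_L)-(\mathcal AU)(-s_L)=\mathcal A\Phi(s_L)\le0 .
\]
Finally, \eqref{fit} and \eqref{types} give
\begin{equation}\label{flip}
u_\pm(L)=u_\mp(-L)+\chi .
\end{equation}

\step{Step 3. Verification for $\beta^*$.}
Let $s$ be the mean of $S_{0-}$. If $s\ge s_L$, Player II pays $\chi$ and the game starts from $-s$. So assume $s<s_L$, and let $\alpha$ be arbitrary. Between two reversals of Player II, $R$ must oscillate by at least $L-\max(-L,\ell)>0$. Since $R$ has bounded drift, $\beta^*$ produces a regime path with finite expected cost.

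Apply It\^o's formula to $e^{-rt}u_{S_t}(\xi_t)$, where $\xi_t\in[\ell,L]$. By \eqref{ode}, its drift is $-e^{-rt}rAS_t$, and the reflection contributes nothing. Lifts contribute nothing either. By \eqref{flip}, a reversal of Player II lowers $u_S(\xi)$ by exactly $\chi$. By \eqref{types} and \eqref{constr}, a switch of Player I raises it by at most $c$. When both switch together, we count the switch of Player II first. Hence
\[
J(\alpha,\beta^*)\le\E\,u_{S_{0-}}(\xi_{0-})=U(s).
\]

\step{Step 4. Verification for $\alpha^*$.}
Let $\beta$ be arbitrary. We may assume that its expected cost is finite. The same then holds for Player I, who switches at most once between consecutive reversals of Player II.

We first show that $s_t:=\tanh(\theta\xi_t)$ equals $\E[S_t\mid\mathcal G_t]$. Take as reference measure $\mathbb Q$ the one under which $R$ is a Brownian motion, so that $d\Lambda=\theta S\Lambda\,dR$. Put $Z^\pm_t=\EQ[\Lambda_t\one_{\{S_t=\pm1\}}\mid\mathcal G_\infty]$. We must check that $Z^+/Z^-=e^{2\theta\xi}$.

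A reversal of Player II exchanges $Z^+$ and $Z^-$, which preserves this identity. A lift moves the fraction $(s_\ell-s')/(1-s')$ of $Z^-$ to $Z^+$, which also preserves it. Between reversals, integrating over the exponential variable gives
\[
dZ^\pm=\pm\theta Z^\pm\,dR\pm2\theta\pi Z^-\,d\Gamma .
\]
If $Z^-=0$ there is nothing to prove. Otherwise $O=Z^+/Z^-$ solves the linear equation
\[
dO=O\,(2\theta\,dR+2\theta^2dt)+2\theta\pi(1+O)\,d\Gamma .
\]
So does $e^{2\theta\xi}$, because $\Gamma$ increases only when $\xi=\ell$, and $\pi(1+e^{2\theta\ell})=e^{2\theta\ell}$. The identity follows by uniqueness.

Thus $\hat W=R-\theta\int s_t\,dt$ is a $(\mathbb P,\mathcal G)$-Brownian motion. Apart from the changes of sign,
\[
ds_t=\theta(1-s_t^2)\,d\hat W_t+d\hat\Gamma_t ,
\]
where $\hat\Gamma$ has continuous part $4\theta\pi(1-\pi)\Gamma$ and jumps by $s_\ell-s'$ at a lift. The conditional probability that Player I switches is $(s_\ell-s')/2$ at a lift. Otherwise his conditional switching rate is $(1-\pi)\,2\theta\pi\,d\Gamma$. So his expected cost is $\frac c2\,\E\int_{[0,\infty)}e^{-rt}d\hat\Gamma_t$.

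Now $\hat U'=c/2$ wherever $\hat\Gamma$ acts, and $s_t\ge s_\ell$ for all $t\ge0$. It\^o's formula for $e^{-rt}\hat U(s_t)$, together with \eqref{constr} and \eqref{sub}, gives
\[
\hat U(s)\le\E\Big[\int_0^\infty e^{-rt}rAs_t\,dt-\frac c2\int_{[0,\infty)}e^{-rt}d\hat\Gamma_t+\sum_{t\ge0}e^{-rt}\chi_{\nu_{t-}\nu_t}\Big]=J(\alpha^*,\beta).
\]

Steps 3 and 4 show that $(\alpha^*,\beta^*)$ is a saddle point with value $\hat U$. Finally, the value determines $s_\ell$ as the last point where $\hat U'=c/2$, and then $s_L$ as the maximizer of $\Phi$. So the solution of \eqref{fit} is unique.
\end{proof}

\begin{rem}\label{rem:rate}
If $\ell\ge-L$, then \eqref{flip} reduces to one scalar equation for the width $w=L-\ell$:
\[
\frac{c-\chi}{g_+(w)-1}+\frac{c+\chi}{g_-(w)-1}=2A-c,\qquad\text{and then}\qquad\pi=\frac{c+\chi}{(2A-c)(g_-(w)-1)} .
\]
The left-hand side decreases from $\infty$ to $0$. Its unique root gives the thresholds whenever the resulting $\ell$ satisfies $2\ell+w\ge0$. This holds for the costs $(\varepsilon c,\varepsilon\chi)$ with $\varepsilon$ small. From $g_\pm(w)-1=rw^2(1\mp\frac23\theta w+O(w^2))$ we then obtain, uniformly in $s$,
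\[
\hat U(s)=A\,\frac\chi c-\frac{2\theta}3\Big(1-\frac{\chi^2}{c^2}\Big)\sqrt{\frac{\varepsilon cA}r}+O(\varepsilon).
\]
\end{rem}

\section{Small Switching Costs and Large Prices}

\subsection{The limit equation}

We return to the general model. Let $A=(A_{ij})$ now denote a $d\times d$ matrix, with columns $A_j$.

\begin{defi}
A number $\lambda$ is \emph{sustainable} for $A$ if there are a constant $C$ and a rule with the following property. To every finite sequence $(j_0,\dots,j_m)$ of regimes with distinct consecutive terms, the rule assigns a point $p_m=p_m(j_0,\dots,j_m)\in\Delta$ such that
\[
p_m\cdot A_{j_m}\ge\lambda,\qquad\sum_{k=1}^m\W(p_{k-1},p_k)\le\sum_{k=1}^m\chi_{j_{k-1}j_k}+C .
\]
We write $\mathsf H(A)$ for the supremum of the sustainable numbers.
\end{defi}

In words, Player I keeps his expected reward above $\lambda$ while spending no more than his opponent. Constant rules are allowed, so
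\[
\max_{p\in\Delta}\min_j\,p\cdot A_j\ \le\ \mathsf H(A)\ \le\ \min_j\max_iA_{ij}.
\]
The function $\mathsf H$ is nondecreasing and positively homogeneous, and it commutes with the addition of constants. In particular,
\begin{equation}\label{nonexp}
\mathsf H(A)-\mathsf H(A')\le\max_{i,j}(A_{ij}-A'_{ij}).
\end{equation}

\begin{theo}\label{th:small}
Assume \emph{[H1]--[H3]}, and let $V^\varepsilon$ be the value for the costs $(\varepsilon c,\varepsilon\chi)$. As $\varepsilon\to0$, $V^\varepsilon_j(y,p)$ converges locally uniformly to the unique viscosity solution $v(y)=o(\psi)$ of
\begin{equation}\label{limit}
rv=\mathsf H\big((\mathcal L_{ij}v+f_{ij})_{i,j\in\D}\big)\qquad\text{in }\R^n .
\end{equation}
\end{theo}

\begin{proof}
Either player may refrain from switching. So \eqref{lyap} gives, for every $\delta>0$, a bound $|V^\varepsilon|\le C_\delta+\delta\psi$ independent of $\varepsilon$. By the two constraints, the oscillation of $V_j^\varepsilon(y,p)$ in $(j,p)$ is at most $2\bar c\varepsilon$. The upper and lower half-relaxed limits $u$ and $w$ therefore depend on $y$ only.

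By \eqref{nonexp}, the doubling of variables in the proof of Theorem \ref{th:comp}, with $\eta=0$ and without the variable $p$, proves comparison for \eqref{limit}. It remains to show that $u$ is a subsolution and $w$ a supersolution. We use perturbed test functions \cite{Ev}, with correctors extracted from $V^\varepsilon$ itself.

\step{Step 1. Subsolution.}
Let $u-\varphi$ have a strict maximum $0$ over a closed ball $\mathcal B$ at its centre $y_0$. Put $\lambda=r\varphi(y_0)$ and $A_{ij}=(\mathcal L_{ij}\varphi+f_{ij})(y_0)$. Take a sequence $\varepsilon\to0$ that realizes $u(y_0)$, and define
\[
\phi^\varepsilon_j(p)=\frac1\varepsilon\max_{\mathcal B}\big(V_j^\varepsilon(\cdot,p)-\varphi\big)-k_\varepsilon ,
\]
with $k_\varepsilon$ chosen so that $\min\phi_1^\varepsilon=0$. These functions are $c$-Lipschitz and satisfy $\phi^\varepsilon_j\le\phi^\varepsilon_l+\chi_{jl}$. Along a subsequence they converge uniformly to some $\phi$ with the same properties.

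We claim that for every $(j,p)$ there is $q\in\Delta$ with
\begin{equation}\label{chase}
q\cdot A_j\ge\lambda,\qquad\W(p,q)\le\phi_j(q)-\phi_j(p).
\end{equation}
For $\delta\in(0,1)$, let
\[
g(q)=(1-\delta)\,\delta\log\sum_\zeta e^{\zeta\cdot(q-p)/\delta},
\]
where $\zeta$ runs over the vertices of the polytope in \eqref{dual}. Then $G(Dg)>0$, and $g\to\W(p,\cdot)$ uniformly on $\Delta$ as $\delta\to0$. Let $(y_\varepsilon,q_\varepsilon)$ maximize $V^\varepsilon_j-\varphi-\varepsilon g$ over $\mathcal B\times\Delta$. Then $y_\varepsilon\to y_0$, $V_j^\varepsilon(y_\varepsilon,q_\varepsilon)\to\varphi(y_0)$, and $q_\varepsilon$ maximizes $\phi_j^\varepsilon-g$. The subsolution property gives $\lambda\le q_\varepsilon\cdot A_j+o(1)$. Let $\varepsilon\to0$ and then $\delta\to0$ along subsequences. We obtain a maximizer $q$ of $\phi_j-\W(p,\cdot)$ with $q\cdot A_j\ge\lambda$. This proves \eqref{chase}.

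Start from any $p_{-1}$, and let $p_m$ be the point given by \eqref{chase} for $(j_m,p_{m-1})$. For $m\ge1$,
\[
\W(p_{m-1},p_m)\le\phi_{j_m}(p_m)-\phi_{j_{m-1}}(p_{m-1})+\chi_{j_{m-1}j_m}.
\]
Summing shows that $\lambda$ is sustainable. Thus $\lambda\le\mathsf H(A)$.

\step{Step 2. Supersolution.}
Let $w-\varphi$ have a strict minimum $0$ over $\mathcal B$ at $y_0$. Define $\lambda$, $A$, $\phi^\varepsilon$ and $\phi$ as before, along a sequence that realizes $w(y_0)$ and with a minimum over $\mathcal B$. We claim that
\begin{equation}\label{run}
\phi_j(p)<N_j[\phi](p)\quad\Longrightarrow\quad p\cdot A_j\le\lambda .
\end{equation}
Let $(y_\varepsilon,q_\varepsilon)$ minimize $V_j^\varepsilon(y,q)-\varphi(y)+\varepsilon|q-p|^2/\delta$ over $\mathcal B\times\Delta$. Then $y_\varepsilon\to y_0$ and $|q_\varepsilon-p|\le C\delta$. For small $\delta$ and $\varepsilon$, and for $l\ne j$,
\[
(V_l^\varepsilon-V_j^\varepsilon)(y_\varepsilon,q_\varepsilon)\ge\varepsilon(\phi_l^\varepsilon-\phi_j^\varepsilon)(q_\varepsilon)>-\varepsilon\chi_{jl}.
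\]
The supersolution property gives $\lambda\ge q_\varepsilon\cdot A_j-o(1)$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves \eqref{run}.

Suppose that some $\lambda'>\lambda$ is sustainable, with rule $(p_m)$. Put $q_m=(1-\eta)p_m+\eta\bar p$, with $\eta>0$ so small that always $q_m\cdot A_{j_m}>\lambda$. By \eqref{run}, we can choose successively $j_{m+1}\ne j_m$ with
\begin{align*}
\phi_{j_m}(q_m)&=\phi_{j_{m+1}}(q_m)+\chi_{j_mj_{m+1}}\\
&\ge\phi_{j_{m+1}}(q_{m+1})+\chi_{j_mj_{m+1}}-(1-\eta)\W(p_m,p_{m+1}).
\end{align*}
Summing over $m$ steps gives $2\|\phi\|_\infty\ge\eta\,\underline c\,m-C$ for all $m$, which is impossible. Thus $\lambda\ge\mathsf H(A)$.
\end{proof}

By Remark \ref{rem:rate}, the error in Theorem \ref{th:small} cannot in general be smaller than order $\sqrt\varepsilon$.

\subsection{Computation of the Hamiltonian}

\begin{pro}\label{pro:H}
\emph{(i)} If $d=2$, then
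\[
\mathsf H(A)=\max\Big\{\min(p\cdot A_1,\ q\cdot A_2):\ p,q\in\Delta,\ |p_1-q_1|\le\frac{\chi_{12}+\chi_{21}}{c_{12}+c_{21}}\Big\}.
\]
\emph{(ii)} Let $d=3$, let every switch cost $c$ to Player I and $\chi$ to Player II, and let $A_{ij}=g_{i-j}$ with indices modulo $3$. Then
\[
\mathsf H(A)=\max\big\{p\cdot g:\ p\in\Delta,\ \max_ip_i-\min_ip_i\le\chi/c\big\}.
\]
For $\chi\le c/2$, this equals $\bar g+\frac\chi c\max_i|g_i-\bar g|$, where $\bar g$ is the mean of $g$.
\end{pro}

\begin{proof}
(i) The constraint says that $\W(p,q)+\W(q,p)\le\chi_{12}+\chi_{21}$. The regimes of Player II alternate, so alternating between $p$ and $q$ gives the lower bound. Conversely, given a rule, take a limit point of the pair of Ces\`aro means of its even and odd terms. By the convexity of $\W$, this pair satisfies the constraint.

(ii) Let $Q$ be the cyclic shift, so that $A_j=Q^jg$. We have
\[
\W(p,Q^{\pm1}p)=\tfrac c2|p-Qp|_1=c\,(\max_ip_i-\min_ip_i).
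\]
The rule $p_m=Q^{j_m}p$ gives the lower bound. Conversely, let a rule sustain $\lambda$, apply it to $j_m=m$ modulo $3$, and put $q_m=Q^{-m}p_m$. Then $q_m\cdot g\ge\lambda$ and $\W(p_{m-1},p_m)=\W(q_{m-1},Qq_m)$. By convexity, a limit point $p$ of the Ces\`aro means of $(q_m)$ satisfies $p\cdot g\ge\lambda$ and $\W(p,Qp)\le\chi$.

For the last formula, write $p_i=t+z_i$ with $z_i\in[0,\chi/c]$. Then
\[
p\cdot g=\bar g+\sum_iz_i(g_i-\bar g)\le\bar g+\frac\chi c\sum_i(g_i-\bar g)^+=\bar g+\frac\chi c\max_i|g_i-\bar g| .
\]
Equality holds for $z_i=\frac\chi c\one_{\{g_i>\bar g\}}$, which gives $t\ge0$ when $\chi\le c/2$.
\end{proof}

\subsection{Power payoffs}

As in \cite{EP3}, put $K_{ij}=\big(r-b_{ij}\gamma+\frac12\sigma_j^2\gamma(1-\gamma)\big)^{-1}$.

\begin{cor}
In the price model \eqref{gbm}, let $f_{ij}=x^\gamma$ with $0<\gamma<1$, let $\sigma_j>0$ and $r>\max b_{ij}$, and assume \emph{[H3]}. Then, uniformly in $(j,p)$,
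\[
\lim_{x\to\infty}\frac{V_j(\log x,p)}{x^\gamma}=K^*,\qquad\frac1{K^*}=-\mathsf H\big((-1/K_{ij})_{i,j\in\D}\big).
\]
In particular, suppose that there are three regimes, with uniform costs $\chi\le c/2$ and $1/K_{ij}=k_{i-j}$ for indices modulo $3$. If $\bar k$ is the mean of the $k_i$, then
\[
\frac1{K^*}=\bar k-\frac\chi c\,\max_i|k_i-\bar k| .
\]
\end{cor}

\begin{proof}
By scaling, $x^{-\gamma}V_j(\log x,p)=V_j^\varepsilon(0,p)$ with $\varepsilon=x^{-\gamma}$. For $v=Ke^{\gamma y}$ with $K>0$, we have
\[
\mathcal L_{ij}v+f_{ij}-rv=(1-K/K_{ij})\,e^{\gamma y}.
\]
So $v$ solves \eqref{limit} exactly when $1+K\,\mathsf H((-1/K_{ij}))=0$. Apply Theorem \ref{th:small} and Proposition \ref{pro:H}.
\end{proof}

\section{Conclusion}

We have characterized the value of a zero-sum switching game in which the regime of one player is hidden and does not affect the volatility. Hiding the regime removes the need for the no free loop property, and the value depends continuously on the switching costs. In the logarithmic model of Section 5, optimal play consists of a CUSUM rule against randomized switching at new lows of the signal. For small costs, the game reduces to a single equation whose Hamiltonian retains the ratios of the costs.

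Three questions are left open. We have constructed an exact saddle point only in Section 5, and $\varepsilon$-optimal strategies in general. We have not treated volatilities that reveal the hidden regime in part. Finally, when both regimes are hidden and act on the same price, each player has a private belief, and the reduction used here no longer applies.

\end{document}
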